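# Sharp worst-case error bounds for exact policy iteration on identified nonlinear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for an unknown control-affine system is commonly run on a model fitted to data. Zeng, Zhou, Meng and Liu state that each iterate converges to the true one when the model converges uniformly. We show that this is false for the policies, and we determine the sharp statement. Fix an iteration $i$, and assume that the true system and initial policy are $C^{i+1}$, that this policy is locally exponentially stabilizing, and that policy evaluation is exact. If the model error is small in $C^i$, the error of the $i$-th value function is at most a constant times its $C^{i-1}$ norm, and the error of the $i$-th policy is at most a constant times its $C^i$ norm. In every dimension $n\ge2$, one linear-quadratic problem with one smooth initial policy attains both bounds for every $i$. Model errors of size $\delta$ that are bounded in $C^s$, $s>i$, therefore have the exact worst-case rates $\delta^{1-(i-1)/s}$ and $\delta^{1-i/s}$. For $C^s$ problems with integer $s\ge i+2$, sampled with Gaussian noise at $M$ Chebyshev points, polynomial least squares gives the $i$-th policy with error $M^{-(s-i)/(2s+n-1)}$ up to logarithms. This exponent is minimax optimal for that design when $n\geq 2$.

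## 1. Introduction

Optimal feedback for a nonlinear plant often has to be computed from a model learned from measurements. One then needs to know how accurate the model must be, and in which norm.

A standard way to solve the Hamilton–Jacobi–Bellman (HJB) equation is policy iteration (Kleinman, 1968; Saridis and Lee, 1979; Jiang and Jiang, 2017). It alternates between solving a linear equation, the generalized HJB (GHJB) equation, and updating the policy from the gradient of the solution. For deterministic systems the first step does not smooth and the second differentiates. Tang et al. (2023) address the resulting ill-posedness by semi-discretization. Ehring et al. (2025) note that each update reduces regularity, and prove well-posedness for $C^\infty$ data.

Robustness to errors is understood in several settings where this difficulty is absent. These include linear-quadratic problems (Pang et al., 2020), monotone semi-discrete schemes with learned dynamics (Kim et al., 2026), and elliptic diffusions (Yao et al., 2026). Other work treats the optimal controller of an inexact model rather than the iterates (Chen and Zhu, 2026; Lin et al., 2026).

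The closest result is that of Zeng et al. (2024). They identify the dynamics with a polynomial dictionary and the resolvent approximation of the Koopman generator (Meng et al., 2024), and then apply policy iteration. Their Theorem 3 asserts that uniform convergence of the model and initial policy implies uniform convergence of each value function and policy. It gives no rate, and it assumes a common invariant set for the true and identified closed loops. Its proof uses an inequality $\|DF-DF_h\|_\infty\le C\|F-F_h\|_\infty$, which does not hold with a constant independent of the model. Section 6 shows that the statement itself fails.

This paper contributes the following. Throughout, evaluation is exact and the initial policy is locally exponentially stabilizing.

- For $C^{i+1}$ problems and model errors small in $C^i$, we prove Lipschitz bounds for the $i$-th iterate. Stability of the identified closed loops is a conclusion rather than a hypothesis (Theorem 1).
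- For $n\ge2$, we prove that each iteration costs one full derivative of the model error in the worst case, even for a linear plant and polynomial models (Theorem 2). This is the main new step. It yields the exact Hölder exponents (Corollary 1).
- For $C^s$ problems with integer $s>i$, we show that uniform model accuracy does suffice after a filtering step, and that the resulting rates are optimal among all procedures when $n\ge2$ (Corollary 2).
- For integer $s\ge i+2$, $n\ge2$ and Gaussian noise on a Chebyshev grid, we find the minimax sample exponent for the $i$-th policy (Theorem 3).

## 2. Problem formulation

Consider the system and running cost
$$\dot x=f(x)+g(x)u,\qquad L(x,u)=Q(x)+|u|_R^2,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Here $|u|_R^2=u^TR(x)u$. The known functions $Q$ and $R$ are smooth, $Q$ is positive definite, and $R(x)$ is symmetric positive definite.

Let $\mathcal X=[-1,1]^n$ be the sampling region and $\mathcal D=(-\frac34,\frac34)^n$ the working region. In Theorem 1 and Proposition 2, $\mathcal D$ may be any bounded open neighborhood of $0$. We write $\|\cdot\|_{s,K}$ for the $C^s$ norm on $K$, which is the Hölder norm if $s$ is not an integer, and $\|\cdot\|_s=\|\cdot\|_{s,\mathcal D}$.

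**Definition 1 (Admissible triple).** A *triple* $p=(f,g,\kappa^{(0)})$ consists of a $C^1$ system and a $C^1$ initial policy with $f(0)=0$ and $\kappa^{(0)}(0)=0$. It is *admissible* if $D(f+g\kappa^{(0)})(0)$ is Hurwitz.

We denote the true triple by $p$ and the identified one by $p_h$. A subscript $h$ marks everything computed from $p_h$. For a compact set $\Omega$, our goal is to estimate the errors of the iterates defined below,
$$\mathcal E_V^{(i)}=\|V_h^{(i)}-V^{(i)}\|_{0,\Omega},\qquad \mathcal E_\kappa^{(i)}=\|\kappa_h^{(i)}-\kappa^{(i)}\|_{0,\Omega}.$$
The constants $c,C>0$ may depend on $i$, $\Omega$, the true problem and the stated smoothness bounds. They never depend on the size of the error, the polynomial degree or the sample size.

## 3. Preliminaries of exact policy iteration and polynomial approximation

### 3.1. Exact policy iteration

Set $\mathcal A^{(0)}=\mathcal D$. For $j\ge1$ let
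$$F^{(j)}=f+g\kappa^{(j-1)},\qquad L^{(j)}=Q+|\kappa^{(j-1)}|_R^2,$$
and let $S_j^t$ be the flow of $F^{(j)}$. Let $\mathcal A^{(j)}$ be the set of points whose orbit stays in $\mathcal A^{(j-1)}$ and tends to $0$. On this set define
$$V^{(j)}=\int_0^\infty L^{(j)}\circ S_j^t\,dt,\qquad \kappa^{(j)}=-\tfrac12R^{-1}g^T(DV^{(j)})^T. \tag{2}$$
If $\Omega\subset\mathcal D$ is invariant and attracted to $0$ under $F^{(1)},\dots,F^{(i)}$, as in Zeng et al. (2024), then $\Omega\subset\mathcal A^{(i)}$.

The GHJB equation is $DV^{(j)}F^{(j)}=-L^{(j)}$. Completing the square gives
$$DV^{(j)}F^{(j+1)}=-L^{(j+1)}-|\kappa^{(j)}-\kappa^{(j-1)}|_R^2. \tag{3}$$

The next lemma is a version of known estimates (Liu et al., 2023, Proposition 2; Ehring et al., 2025, Lemma 2.3) that is uniform under perturbation.

**Lemma 1.** *Let $\bar F$ be a $C^1$ field on an open set, with $\bar F(0)=0$ and $D\bar F(0)$ Hurwitz. Its region of attraction $\mathcal A$ is open. For each compact $K\subset\mathcal A$ there are $\eta,a>0$ and a compact neighborhood $K'\subset\mathcal A$ of $K\cup\{0\}$ with the following property.*

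*Suppose $r\ge1$, $F(0)=0$, $\|F-\bar F\|_{1,K'}\le\eta$ and $\|F\|_{r,K'}\le B$. Then $DF(0)$ is Hurwitz, and for $x$ near $K$ the orbit of $F$ stays in $K'$ and satisfies*
$$|S^t(x)|\le Ce^{-at}|x|,\qquad |D^kS^t(x)|\le Ce^{-at}\quad(1\le k\le r). \tag{4}$$
*If $\varphi(0)=0$, the function $\mathcal I_F\varphi=\int_0^\infty\varphi\circ S^t\,dt$ satisfies*
$$\|\mathcal I_F\varphi\|_{0,K}\le C\sup_{K'\setminus\{0\}}\frac{|\varphi(x)|}{|x|},\qquad \|\mathcal I_F\varphi\|_{k,K}\le C\|\varphi\|_{k,K'}\quad(1\le k\le r). \tag{5}$$

**Proof.** Choose an inner product, a number $a>0$ and a closed ball $\mathcal B$ about $0$ on which $\langle D\bar F(x)v,v\rangle\le-2a\langle v,v\rangle$. For small $\eta$ the same holds for $F$ with $a$ in place of $2a$. Thus $\mathcal B$ is invariant, and inside it solutions and variational solutions contract at rate $a$. In particular, $\mathcal A$ is open.

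By compactness, the flow of $\bar F$ maps a compact neighborhood of $K$ into $\frac12\mathcal B$ at some time $T$. Let $K'\subset\mathcal A$ be a compact neighborhood of $\mathcal B$ and of these orbit segments. For small $\eta$, Gronwall's inequality keeps the corresponding orbits of $F$ in $K'$ and puts them in $\mathcal B$ at time $T$. This gives the first bound in (4). It also bounds the transition matrix of the variational equation from time $t'$ to time $t$ by $Ce^{-a(t-t')}$, which settles $k=1$.

For $k\ge2$, $D^kS^t$ solves the variational equation with zero initial value and a forcing term. Each summand of the forcing is a bounded derivative of $F$ applied to at least two lower derivatives of $S^t$. By induction the forcing is $O(e^{-2at})$, and variation of constants gives (4). Differentiation under the integral gives (5). ∎

Admissibility passes from one iteration to the next by Kleinman's (1968) argument. Suppose $A=DF^{(j)}(0)$ is Hurwitz and $V^{(j)}\in C^2$. Since $V^{(j)}\ge0=V^{(j)}(0)$, we have $\kappa^{(j)}(0)=0$ and $P=\frac12D^2V^{(j)}(0)\succeq0$. Put
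$$H=D(\kappa^{(j)}-\kappa^{(j-1)})(0),\qquad A_+=DF^{(j+1)}(0)=A+g(0)H.$$
The quadratic terms of (3) give $A_+^TP+PA_+\preceq-H^TR(0)H$. If $A_+v=\mu v$ with $\operatorname{Re}\mu\ge0$, this forces $Hv=0$. Then $Av=\mu v$, so $v=0$.

Hence the first $r$ iterations of an admissible $C^r$ triple are well defined, with $\mathcal A^{(j)}$ open, $V^{(j)}\in C^{r-j+1}$ and $\kappa^{(j)}\in C^{r-j}$.

### 3.2. Polynomial approximation

Let $\mathcal P_d$ be the polynomials of degree at most $d$ in each variable. We use three classical facts (Hörmander, 1976, Appendix A; DeVore and Lorentz, 1993; Bagby et al., 2002).

- **Interpolation.** On a cube, $\|\varphi\|_t\le C\|\varphi\|_0^{1-t/s}\|\varphi\|_s^{t/s}$ for $0\le t\le s$.
- **Bernstein's inequality.** If $P\in\mathcal P_d$ and $|P|\le1$ on a cube, then the $C^s$ norm of $P$ on a smaller concentric cube is at most $Cd^s$.
- **Jackson's theorem.** For integer $s$ and $\varphi\in C^s(\mathcal X)$, there are $J_d\varphi\in\mathcal P_d$ with $\|\varphi-J_d\varphi\|_{k,\mathcal X}\le Cd^{k-s}\|\varphi\|_{s,\mathcal X}$ for $0\le k\le s$. If $\varphi$ is analytic near $\mathcal X$, the bound can be replaced by $C_ke^{-cd}$.

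## 4. Description of the method

We apply the iteration (2), unchanged, to a model obtained in one of two ways.

### 4.1. Filtering a uniformly accurate model

Suppose that some procedure returns a function $\tilde p$ and a number $\delta$ with $\sup_{\mathcal X}|\tilde p-p|\le\delta$. No regularity of $\tilde p$ is required. The *filtered model* is any polynomial triple $p_h$ of least degree with $\sup_{\mathcal X}|p_h-\tilde p|\le2\delta$. This is an instance of Morozov's (1966) discrepancy principle. It needs no knowledge of the smoothness of $p$.

### 4.2. Identification from samples of the generator

Let $\mathcal G$ be the tensor grid of the Chebyshev nodes $\cos\frac{(2l-1)\pi}{2N}$, $1\le l\le N$. It has $M=N^n$ points. For $x\in\mathcal G$ and the constant inputs $u_0=0$ and $u_l=e_l$, $1\le l\le m$, we observe
$$Y_l(x)=f(x)+g(x)u_l+b_l(x)+\sigma\xi_l(x). \tag{6}$$

**Assumption 1.** The $\xi_l(x)$ are independent standard Gaussian vectors, $\sigma>0$ is fixed, and the $b_l(x)$ are deterministic with $|b_l(x)|\le CM^{-1/2}$.

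The term $b_l$ accommodates the resolvent approximation of Meng et al. (2024). Suppose the sampled trajectories $x(t)$ stay, up to a fixed time $T$, in a compact set where $f$ and $g$ are $C^1$. Then $x(t)=x+t(f+gu_l)(x)+O(t^2)$, so
$$\lambda^2\int_0^Te^{-\lambda t}x(t)\,dt-\lambda x=f(x)+g(x)u_l+O(1/\lambda).$$
Thus $\lambda\ge\sqrt M$ suffices.

For $2\le d<N$, let $\Pi$ be the least squares projection onto $\mathcal P_d$ over $\mathcal G$. The *least squares model* is
$$f_h=\Pi Y_0-(\Pi Y_0)(0),\qquad g_he_l=\Pi Y_l-\Pi Y_0,\qquad \kappa_h^{(0)}=\kappa^{(0)}.$$
This is the control-affine regression of Zeng et al. (2024), except that the constant term of the drift is fitted and then discarded.

By Gauss quadrature, the root mean square of $P\in\mathcal P_d$ over $\mathcal G$ equals its $L^2$ norm for the product Chebyshev probability measure, which we denote by $\|P\|_*$. The kernel of $\Pi$ is a product of sums of two Dirichlet kernels of order $d$, sampled at spacing $\pi/N<\pi/d$. Therefore
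$$\|\Pi Y\|_{0,\mathcal X}\le C(\log d)^n\max_{\mathcal G}|Y|. \tag{7}$$

## 5. Theoretical convergence

We first estimate the filtered model together with its derivatives.

**Proposition 1 (Convergence of the filtered model).** *Let $\delta$ be small. If $p\in C^s(\mathcal X)$ with $s$ an integer, then $\|p_h-p\|_k\le C\delta^{1-k/s}$ for $k\le s$. If $p$ is analytic near $\mathcal X$, then $\|p_h-p\|_k\le C_k\delta\log^k(1/\delta)$.*

**Proof.** Subtracting values at the origin makes $J_dp$ a triple and changes only the constants in Jackson's theorem. Choose $d$ so that $\|J_dp-p\|_{0,\mathcal X}\le\delta$, with $d$ of order $\delta^{-1/s}$ in the first case and $\log(1/\delta)$ in the second. Then $J_dp$ is within $2\delta$ of $\tilde p$, so $p_h$ has degree at most $d$. Moreover $\|p_h-J_dp\|_{0,\mathcal X}\le4\delta$. Bernstein's inequality and Jackson's theorem give $\|p_h-p\|_k\le Cd^k\delta$. ∎

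The next theorem transfers model errors to the iterates. Its proof is in Appendix A.

**Theorem 1 (Lipschitz bounds).** *Let $r\ge i\ge1$ be integers. Let $p$ be admissible with $\|p\|_{r+1}\le B$, and let $\Omega\subset\mathcal A^{(i)}$ be compact. There are $\eta,C>0$ such that the following holds for every triple $p_h$ with $\|p_h\|_r\le B$ and $\|p_h-p\|_i\le\eta$.*

*(a) The triple $p_h$ is admissible, $\Omega\subset\mathcal A_h^{(i)}$, and $|\kappa_h^{(i)}(x)|\le C|x|$ on $\Omega$. For integer $k$,*
$$\begin{aligned}\|V_h^{(i)}-V^{(i)}\|_{k,\Omega}&\le C\|p_h-p\|_{k+i-1}&&(0\le k\le r-i+1),\\ \|\kappa_h^{(i)}-\kappa^{(i)}\|_{k,\Omega}&\le C\|p_h-p\|_{k+i}&&(0\le k\le r-i).\end{aligned}\tag{8}$$

*(b) Suppose also that $r>i$, $\Omega\subset\mathcal A^{(i+1)}$ and $\|p_h-p\|_{i+1}\le\eta$. Then $\kappa_h^{(i)}$ drives the true system from $\Omega$ to $0$ exponentially. Its true cost is within $C\|p_h-p\|_i$ of the cost of $\kappa^{(i)}$.*

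*The same $\eta$ and $C$ serve for all true triples with $\|p\|_{r+1}\le B$ in a small $\|\cdot\|_i$-neighborhood of a given one.*

Counting derivatives does not show that (8) is sharp. Differentiation amplifies an error concentrated in a thin tube, but the next closed loop may cross the tube so quickly that evaluation removes the gain. In Appendix B we construct an initial policy for which this cancellation can be avoided at every one of the first $i$ iterations.

**Theorem 2 (Sharpness).** *Let $n\ge2$, $m=1$, $\Omega=[-\frac12,\frac12]^n$, and consider*
$$\dot x_2=u,\qquad \dot x_l=-x_l\quad(l\ne2),\qquad L=|x|^2+u^2. \tag{9}$$
*There is a $C^\infty$ initial policy for which the triple $p^\circ$ is admissible, $\Omega$ is invariant and attracted to $0$ under every $F^{(j)}$, and the following holds.*

*For each $i\ge1$ there are $c>0$ and, for all large odd $d$, polynomials $E_d\in\mathcal P_d$ with*
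$$E_d(0)=0,\qquad |E_d|\le1\text{ on }[-2,2]^n,\qquad \|E_d\|_*^2\le Cd^{1-n},$$
*such that for all $0<\delta\le cd^{-i}$ the triple $p_h=(f+\delta E_de_2,\,g,\,\kappa^{(0)})$ satisfies*
$$\mathcal E_V^{(i)}\ge c\,\delta d^{\,i-1},\qquad \mathcal E_\kappa^{(i)}\ge c\,\delta d^{\,i}. \tag{10}$$

Since $\|\delta E_d\|_k\le C\delta d^k$, these bounds match (8) with $k=0$. The two theorems determine the modulus of continuity in the uniform norm.

**Corollary 1 (Exact exponents).** *Let $p$ be admissible with $\|p\|_{i+1}<\infty$, let $\Omega\subset\mathcal A^{(i)}$ be compact, and let $s>i$ be real. If $\|p_h-p\|_s\le1$ and $\|p_h-p\|_0\le\delta$ with $\delta$ small, then*
$$\mathcal E_V^{(i)}\le C\delta^{1-(i-1)/s},\qquad \mathcal E_\kappa^{(i)}\le C\delta^{1-i/s}. \tag{11}$$
*For $p=p^\circ$, both orders are attained for every small $\delta$. For $p=p^\circ$ and $s=i$, the error $\mathcal E_\kappa^{(i)}$ need not tend to zero with $\delta$.*

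**Proof.** Interpolation gives $\|p_h-p\|_k\le C\delta^{1-k/s}$ for $k\le i$, so Theorem 1 with $r=i$ gives (11).

Conversely, let $s\ge i$ and take an odd $d\in[\frac12\delta^{-1/s},\delta^{-1/s}]$. For a small constant $c'$, Bernstein's inequality gives $\|c'\delta E_d\|_{s,\mathcal X}\le Cc'\le1$, and also $c'\delta\le cd^{-i}$. Now (10) gives the reverse of both inequalities in (11). For $s=i$, the lower bound for the policy is a positive constant. ∎

For $n\geq2$ and integer $s>i$, let $\mathcal C_s$ be the class of triples that have the same initial policy as $p^\circ$ and satisfy $\|p-p^\circ\|_{s,\mathcal X}\le\varrho$. We fix $\varrho>0$ so small that the constants of Lemma 1 and Theorem 1 are uniform on $\mathcal C_s$, with $\Omega=[-\frac12,\frac12]^n$. The upper bounds in the next two results are then uniform on $\mathcal C_s$.

**Corollary 2 (Uniform accuracy suffices after filtering).** *Let $s>i$ be an integer, let $p\in C^s(\mathcal X)$ be admissible, and let $\Omega\subset\mathcal A^{(i)}$ be compact. For small $\delta$, the filtered model satisfies (11). If $p$ is analytic near $\mathcal X$, it satisfies*
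$$\mathcal E_V^{(i)}\le C\delta\log^{i-1}(1/\delta),\qquad \mathcal E_\kappa^{(i)}\le C\delta\log^i(1/\delta).$$
*For $n\geq 2$, no procedure with input $(\tilde p,\delta)$ improves either order in (11) uniformly on $\mathcal C_s$.*

**Proof.** The upper bounds follow from Proposition 1 and Theorem 1. For small $c'$, the perturbed triple in the preceding proof belongs to $\mathcal C_s$. The input $\tilde p=p^\circ$ is consistent with both that triple and $p^\circ$. For one of the two, the output errs by at least half the distance between their iterates. ∎

The least squares model needs no filtering. The following theorem is proved in Appendix C.

**Theorem 3 (Sample complexity).** *Let $s\ge i+2$ be an integer, let $p\in C^s(\mathcal X)$ be admissible, let $\Omega\subset\mathcal A^{(i)}$ be compact, and let Assumption 1 hold. Put*
$$d=\lceil M^{1/(2s+n-1)}\rceil,\qquad \varepsilon_M=M^{-(s-i)/(2s+n-1)}.$$

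*(a) For large $M$, with probability at least $1-1/M$, the least squares model satisfies $\Omega\subset\mathcal A_h^{(i)}$ and $\mathcal E_\kappa^{(i)}\le C\varepsilon_M\log^nM$.*

*(b) Let $n\ge2$ and let $M$ be large. For every estimator $\hat\kappa$ based on (6), there is $p\in\mathcal C_s$ for which $\|\hat\kappa-\kappa^{(i)}\|_{0,\Omega}\ge c\,\varepsilon_M$ with probability at least $c$.*

Inserting the usual regression rate $M^{-s/(2s+n)}$ into (11) would give the worse denominator $2s+n$. The gain comes from averaging the noise along orbits, an effect known for the estimation of integral curves (Koltchinskii et al., 2007).

Finally, for value functions there is a bound covering all iterations at once, provided the true iteration converges. Call $\Omega$ *stable* for a triple if it is invariant and attracted to $0$ under every $F^{(j)}$.

**Proposition 2 (Uniformity in the iteration).** *Let $p$ be admissible and smooth on $\overline{\mathcal D}$. Let $\Omega\subset\mathcal D$ be a compact neighborhood of $0$ that is stable for $p$ and on which $Q\ge c|x|^2$. Suppose $V^{(j)}$ converges uniformly on $\Omega$ to a function $V^*$ that is a $C^2$ solution of the HJB equation near $\Omega$. For each $j\geq1$ there are $\eta_j,C_j>0$ such that*
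$$\sup_{i\ge1}\mathcal E_V^{(i)}\le\|V^{(j)}-V^*\|_{0,\Omega}+C_j\|p_h-p\|_j$$
*whenever $p_h$ is smooth, $\Omega$ is stable for $p_h$, and $\|p_h-p\|_j\le\eta_j$.*

**Proof.** Put $\epsilon=\|p_h-p\|_j$. Theorem 1 covers $i\le j$. Since $|DV^*|\le C|x|$ and $|f_h-f|\le C\epsilon|x|$, the HJB inequality $L+DV^*(f+gu)\ge0$ implies
$$(1+C\epsilon)L+DV^*(f_h+g_hu)\ge0\quad\text{on }\Omega\times\mathbb R^m.$$
Integration along the identified closed loops gives $V_h^{(i)}\ge V^*-C\epsilon$ for every $i$. By (3), both sequences of value functions are nonincreasing on $\Omega$. For $i>j$, both $V_h^{(i)}$ and $V^{(i)}$ therefore lie between $V^*-C\epsilon$ and $V^{(j)}+C_j\epsilon$. ∎

## 6. An explicit counterexample

This example satisfies every hypothesis of Theorem 3 of Zeng et al. (2024), including invariance at all iterations. Let
$$n=2,\qquad f=-x,\qquad g=(-x_2,x_1)^T,\qquad L=|x|^2+u^2,\qquad \kappa^{(0)}=0,$$
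and let $\Omega$ be the closed disc of radius $\frac12$. Then $V^{(j)}=|x|^2/2$ and $\kappa^{(j)}=0$ for all $j\geq1$.

Use polar coordinates $(\rho,\theta)$, and let $\chi\ge0$ be smooth, supported in $(\frac14,\frac12)$, with maximum $1$. For a large integer $d$, keep $g$ and $\kappa^{(0)}$ and set
$$f_h=-\frac{x}{1+(d\rho)^{-1}\chi'(\rho)\sin d\theta}.$$
Then $\|f_h-f\|_0=O(1/d)$. The input does not affect $\dot\rho$, so $\Omega$ is invariant and attracted to $0$ under every smooth policy. All iterates are smooth by Section 3.1. Substitution in the GHJB equation gives
$$V_h^{(1)}=\tfrac12\rho^2+d^{-1}\chi(\rho)\sin d\theta,\qquad \kappa_h^{(1)}=-\tfrac12\chi(\rho)\cos d\theta.$$
Hence $\mathcal E_\kappa^{(1)}=\frac12$ for every large $d$.

## 7. Conclusion

For sufficiently smooth problems with an exponentially stabilizing initial policy, the $i$-th policy is controlled by $i$ derivatives of the model error. In dimension at least two, fewer derivatives do not suffice in general. This determines the optimal worst-case rates for uniformly accurate models and, up to logarithms, for noisy samples on a Chebyshev grid.

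The constants depend on $i$, and errors in solving the GHJB equation are not included. The extremal initial policy is specially constructed, so typical problems may lose less. Determining the generic loss remains open.

## References

- T. Bagby, L. Bos and N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.* 18, 2002.
- G. Chen and G. Zhu. Data-driven optimal control via Koopman operators and Hamilton–Jacobi–Bellman equations. arXiv:2608.11808, 2026.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- T. Ehring, B. Azmi and B. Haasdonk. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.
- M. Fliess, J. Lévine, P. Martin and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control* 61, 1995.
- L. Hörmander. The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.* 62, 1976.
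- Y. Jiang and Z.-P. Jiang. *Robust Adaptive Dynamic Programming*. Wiley, 2017.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.* 49, 2002.
- M. Kim, Y. Kim, N. Cho and Y. Kim. Monotone neural policy iteration for high-dimensional first-order Hamilton–Jacobi–Bellman equations. arXiv:2605.07116, 2026.
- D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13, 1968.
- V. Koltchinskii, L. Sakhanenko and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35, 2007.
- Y. Lin, Z. Duan, T. Li, N. Bai and Z. Sun. Characterizing robustness in nonlinear optimal control: from stability to optimality. arXiv:2607.07570, 2026.
- J. Liu, Y. Meng, M. Fitzsimmons and R. Zhou. Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. arXiv:2312.09131, 2023.
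- Y. Meng, R. Zhou, M. Ornik and J. Liu. Koopman-based learning of infinitesimal generators without operator logarithm. arXiv:2403.15688, 2024.
- V. Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7, 1966.
- B. Pang, T. Bian and Z.-P. Jiang. Robust policy iteration for continuous-time linear quadratic regulation. arXiv:2005.09528, 2020.
- G. Saridis and C.-S. Lee. An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.* 9, 1979.
- W. Tang, H. V. Tran and Y. P. Zhang. Policy iteration for the deterministic control problems – a viscosity approach. arXiv:2301.00419, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
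- Z. Zeng, R. Zhou, Y. Meng and J. Liu. Data-driven optimal control of unknown nonlinear dynamical systems using the Koopman operator. arXiv:2412.01085, 2024.

## Appendix A. Proof of Theorem 1

We prove a local form, which includes the uniformity statement. Let $\bar p$ be an admissible $C^{r+1}$ triple on any open set, and let $\Omega\subset\bar{\mathcal A}^{(i)}$ be compact.

**Claim.** *There is a compact subset $K$ of that open set with the following property. Suppose that $p$ and $p_h$ are triples defined near $K$, that $\|p\|_{r+1,K},\|p_h\|_{r,K}\le B$, and that both are close enough to $\bar p$ in $\|\cdot\|_{i,K}$. Then part (a) holds with the norms on the right of (8) taken over $K$. In addition, $\Omega\subset\mathcal A^{(i)}$ and*
$$\|\kappa^{(i)}\|_{r+1-i,\Omega}+\|\kappa_h^{(i)}\|_{r-i,\Omega}\le C. \tag{12}$$

**Step 1 (Value functions, $i=1$).** We drop the superscript $(1)$. Apply Lemma 1 to the closed loop of $\bar p$ and the set $\Omega$ to get $K'$. Apply it again to $K'$ to get $K$. Then $K'\subset\mathcal A^{(1)}$ and $\Omega\subset\mathcal A_h^{(1)}$, and (5) gives
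$$\|V\|_{r+1,K'}+\|V_h\|_{r,\Omega}\le C.$$
On $K$, both initial policies and the gradients $DL$ and $DL_h$ are bounded by $C|x|$. Differentiating (2) and using (4), we get $|DV|\le C|x|$ on $K'$ and $|DV_h|\le C|x|$ on $\Omega$.

Along orbits of $F_h$ from $\Omega$ we have $V=-\mathcal I_{F_h}(DV\,F_h)$. With $DV\,F=-L$, this gives a continuous-time form of the simulation lemma of Kearns and Singh (2002):
$$V_h-V=\mathcal I_{F_h}\varphi,\qquad \varphi=(\kappa_h^{(0)}+\kappa^{(0)})^TR(\kappa_h^{(0)}-\kappa^{(0)})+DV(F_h-F).$$
On $K'$ we have $|\varphi(x)|\le C|x|\,\|p_h-p\|_{0,K}$. Leibniz's rule gives $\|\varphi\|_{k,K'}\le C\|p_h-p\|_{k,K}$ for $k\le r$. Now (5) proves the first line of (8).

**Step 2 (Control laws, $i=1$).** We have
$$\kappa_h^{(1)}-\kappa^{(1)}=-\tfrac12R^{-1}\big[g_h^T(DV_h-DV)^T+(g_h-g)^TDV^T\big].$$
Step 1 therefore gives the second line of (8). By (2) it also gives (12) and $|\kappa_h^{(1)}|\le C|x|$.

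**Step 3 (Induction).** Let $i\ge2$. Write $p'=(f,g,\kappa^{(i-1)})$, and define $p_h'$ and $\bar p'$ likewise. By Section 3.1, $\bar p'$ is admissible and $C^{r-i+2}$ on $\bar{\mathcal A}^{(i-1)}$. The one-step claim for $\bar p'$, with $r-i+1$ in place of $r$, supplies a compact set $K_1\subset\bar{\mathcal A}^{(i-1)}$.

Apply the claim for $i-1$ steps on $K_1$, and let $K$ be the resulting set. For the pairs $(\bar p,p)$ and $(\bar p,p_h)$, (8) with $k=1$ shows that $p'$ and $p_h'$ are $C^1$-close to $\bar p'$ on $K_1$. The required higher-order bounds follow from (12). For the pair $(p,p_h)$ we get
$$\|p_h'-p'\|_{k,K_1}\le C\|p_h-p\|_{k+i-1,K}\qquad(0\le k\le r-i+1).$$
Inserting this into the one-step estimates proves the claim for $i$.

**Step 4 (True closed loop).** For part (b), apply the one-step claim to $(f,g,\kappa^{(i)})$ and $(f,g,\kappa_h^{(i)})$, with $r-i$ in place of $r$. Its hypotheses follow from (12) and from (8) with $k=1$, both used on the compact set that it requires. Exponential convergence follows from (4). The cost estimate follows from Step 1 and (8) with $k=0$. ∎

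## Appendix B. Proof of Theorem 2

Write $z=x_1$, $y=x_2$, $z_t=e^{-t}z$ and $\Theta=z\,\frac{d}{dz}$. Define
$$\alpha_0=2,\qquad \alpha_j=\frac{1+\alpha_{j-1}^2}{2\alpha_{j-1}},\qquad \Delta_j=\alpha_{j-1}-\alpha_j.$$
The $\alpha_j$ decrease strictly and exceed $1$, and $0<\Delta_j<1$.

**Step 1 (True iterates).** Let $a_0(z)$ be smooth and zero for $z\le0$, with $|a_0|\le\frac14$. Take $\kappa^{(0)}=-\alpha_0y-a_0(z)$. Matching powers of $y$ in the GHJB equation gives
$$V^{(j)}=\alpha_jy^2+2a_j(z)y+c_j(z)+\tfrac12\sum_{l\ge3}x_l^2,\qquad \kappa^{(j)}=-\alpha_jy-a_j(z).$$
Here $\Theta c_j=z^2+a_{j-1}^2-2a_{j-1}a_j$ with $c_j(0)=0$, and
$$(\Theta+\alpha_{j-1})a_j=\Delta_ja_{j-1},\qquad a_j(z)=\Delta_j\int_0^\infty e^{-\alpha_{j-1}t}a_{j-1}(z_t)\,dt. \tag{13}$$
Thus $|a_j|\le\frac14$, and $y\dot y<0$ whenever $|y|\ge\frac12$. So $\mathcal D$, $\Omega$ and the interior of $\Omega$ are invariant and attracted to $0$ under every closed loop. The triple is admissible because $DF^{(1)}(0)$ is diagonal with negative entries.

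**Step 2 (The initial policy).** For each $i$ we build one block of $a_0$ in the interval $T_i=(2^{-i-1},2^{-i})$. Choose disjoint closed intervals $I_0,\dots,I_{i-1}$ of positive length, ordered from left to right, in the interior of a compact interval $T_i'\subset T_i$.

Let $\omega=\varepsilon z^{-\alpha_l}$ on $I_l$ and $\omega=0$ outside $T_i'$. On each of the $i+1$ remaining open gaps, blend the two neighboring formulas using a rescaled copy of the step function
$$\frac{e^{-1/\tau}}{e^{-1/\tau}+e^{-1/(1-\tau)}},\qquad 0<\tau<1.$$
Then $\omega$ is smooth, and it is analytic on each gap. Moreover,
$$P(\Theta)\omega\ \text{ is not identically zero on any gap, for every polynomial }P\ne0. \tag{14}$$
Otherwise the restriction of $\omega$ to that gap would extend analytically to $(0,\infty)$. Comparing Taylor series at the two endpoints, the extension would equal both neighboring formulas, which are different.

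We use $\omega$ as a flat output for (13), in the sense of Fliess et al. (1995). Put
$$G_j(\tau)=\prod_{l=j}^{i-1}\frac{\tau+\alpha_l}{\Delta_{l+1}}\ \prod_{l=0}^{i-1}(\tau-\alpha_l),\qquad 0\le j\le i.$$
The functions $G_j(\Theta)\omega$ are supported in $T_i$ and satisfy (13). Choose $\varepsilon>0$ so that the block $G_0(\Theta)\omega$ has $C^i$ norm at most $2^{-i-2}$. Let $a_0$ be the sum of the blocks over all $i\ge1$. It is smooth, and $|a_0|\le\frac14$.

From now on $i$ is fixed. For $j\le i$, a block $i'>i$ contributes to $a_j$ only inside $T_{i'}$. By (13), a block $i'<i$ contributes nothing to the left of $T_{i'}$. Hence
$$a_j=G_j(\Theta)\omega\quad\text{on }T_i,\qquad 0\le j\le i.$$
On $I_l$ this equals $G_j(-\alpha_l)\omega$. It vanishes there if $j\le l$, and it has a constant strict sign there if $j>l$.

**Step 3 (Contacts between orbits).** For $0\le j<i$, let $\gamma_j=H_j(\Theta)\omega$, where $H_j(\tau)=G_j(\tau)/(\tau-\alpha_j)$. Then $\gamma_j=0$ on $I_l$ for $l\ge j$. Also $(\Theta-\alpha_j)\gamma_j=a_j$ on $T_i$. Over $T_i$, the orbits of the policy $\kappa^{(j)}$ are therefore the curves
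$$y=\gamma_j(z)+\beta z^{\alpha_j},\qquad \beta\in\mathbb R. \tag{15}$$
For $1\le j<i$, the identity $(\tau+\alpha_{j-1})(\tau-\alpha_j)-\Delta_j(\tau-\alpha_{j-1})=\tau^2-1$ gives
$$\gamma_{j-1}-\gamma_j=P_j(\Theta)\omega,\qquad P_j(\tau)=\frac{(\tau^2-1)\,G_j(\tau)}{\Delta_j(\tau-\alpha_{j-1})(\tau-\alpha_j)},$$
where $P_j$ is a nonzero polynomial.

We claim that for $1\le j<i$, every $\beta$, and almost every $z\in T_i$,
$$(\kappa^{(j)}-\kappa^{(j+1)})(z,\gamma_{j-1}(z))\;\mathbf 1\{\gamma_{j-1}(z)=\gamma_j(z)+\beta z^{\alpha_j}\}=\mathbf 1\{\beta=0\}\,\mathbf 1_{I_j}(z)\,a_{j+1}(z). \tag{16}$$
On a gap, the equation inside the left indicator has only isolated solutions. Otherwise it would hold on the whole gap by analyticity, giving $(\Theta-\alpha_j)P_j(\Theta)\omega=0$ there, contrary to (14).

On $I_l$ the function $\gamma_{j-1}-\gamma_j$ is a multiple of $z^{-\alpha_l}$, and outside $T_i'$ it is zero. So for $\beta\ne0$ there are only finitely many further solutions. For $\beta=0$ there are three cases.

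- On $I_l$ with $l<j$, there is no solution, since $P_j(-\alpha_l)\ne0$.
- On $I_j$, we have $\gamma_{j-1}=\gamma_j=a_j=0$, so the left side of (16) is $a_{j+1}$.
- On $I_l$ with $l>j$, and outside $T_i'$, we have $\gamma_{j-1}=a_j=a_{j+1}=0$, so the left side is zero.

This proves (16).

**Step 4 (The perturbation).** Let $\chi\not\equiv0$ be continuous and supported in $I_0$, with $0\le\chi\le\frac12$. Choose polynomials $\chi_d$ of degree at most $d$ with $\chi_d(0)=0$ and $\chi_d\to\chi$ uniformly on $[-2,2]$. For odd $d$, define a polynomial $\psi_d$ of degree $d-1$ by
$$\psi_d(2\sin\theta)=\frac{\sin d\theta}{d\sin\theta}.$$
Then $\psi_d(0)=1$, and $|\psi_d(y)|\le\min\{1,2/(d|y|)\}$ on $[-2,2]$. For $|y|<2$ and $\xi\in\mathbb R$,
$$\psi_d(y+\xi/d)\to\mathbf 1\{y=0\}\,\psi(\xi),\qquad \psi(\xi)=\frac{\sin(\xi/2)}{\xi/2}. \tag{17}$$
Set $E_d=\chi_d(z)\prod_{l\ge2}\psi_d(x_l)$. The pointwise bound gives $\|\psi_d\|_*^2\le C/d$, so $E_d$ has the stated properties for large $d$. Bernstein's inequality gives $\|E_d\|_k\le Cd^k$.

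If no constant $c$ satisfied (10) for all large $d$, there would be a sequence with
$$d\to\infty,\qquad \delta d^i\to0,$$
along which the smaller of $\mathcal E_V^{(i)}/(\delta d^{i-1})$ and $\mathcal E_\kappa^{(i)}/(\delta d^i)$ tends to zero. We show that both ratios have a positive lower limit along every sequence satisfying the displayed conditions.

Put $w_j=V_h^{(j)}-V^{(j)}$ and $v_j=\kappa_h^{(j)}-\kappa^{(j)}=-\frac12\partial_yw_j$, with $v_0=0$. Theorem 1 with $r=i$ applies eventually and gives
$$\|v_j\|_{0,\Omega}\le C\delta d^j\to0\quad(j\le i),\qquad \|w_j\|_{2,\Omega}\le C\delta d^{j+1}\quad(j<i). \tag{18}$$
Subtract the two GHJB equations and use $\partial_yV_h^{(j)}=-2\kappa_h^{(j)}$. This yields $Dw_j\,F^{(j)}=-\varphi_j$, and hence
$$w_j=\int_0^\infty\varphi_j\circ S_j^t\,dt,\qquad \varphi_j=(\kappa^{(j-1)}+\kappa_h^{(j-1)}-2\kappa_h^{(j)})\,v_{j-1}-2\delta\kappa_h^{(j)}E_d. \tag{19}$$
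All the policies here are bounded by $C|x|$ on $\Omega$. Thus $|\varphi_j|\le C\delta d^{j-1}|x|$. By (4), dominated convergence applies to (19) after division by $\delta d^{j-1}$.

**Step 5 (Limit profiles).** Restrict to the invariant plane $x_3=\dots=x_n=0$. For $0<z<2^{-i}$ define
$$\begin{aligned}W_1(z,\xi)&=2\int_0^\infty(a_1\chi)(z_t)\,\psi(e^{-\alpha_0t}\xi)\,dt,\\ W_{j+1}(z,\xi)&=-\int_0^\infty(a_{j+1}\mathbf 1_{I_j})(z_t)\,(\partial_\xi W_j)(z_t,e^{-\alpha_jt}\xi)\,dt\qquad(1\le j<i).\end{aligned}\tag{20}$$
These functions are smooth in $\xi$, with bounded derivatives of each order, and they vanish for $z\notin T_i$. We show that for $1\le j\le i$, $0<z<2^{-i}$, $|y|<\frac12$ and $\xi\in\mathbb R$,
$$\frac{w_j(z,y+\xi/d)}{\delta d^{j-1}}\to\mathbf 1\{y=\gamma_{j-1}(z)\}\,W_j(z,\xi). \tag{21}$$
If $(z_t,y_t)$ is the true orbit of $(z,y)$ under $\kappa^{(j)}$, then the orbit of $(z,y+\xi/d)$ is exactly $(z_t,\,y_t+e^{-\alpha_jt}\xi/d)$.

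For $w_1$, (17) shows that the integrand in (19), divided by $\delta$, tends to
$$2(a_1\chi)(z_t)\,\mathbf 1\{y_t=0\}\,\psi(e^{-\alpha_0t}\xi).$$
Recall that $\gamma_0=0$ on $I_0$. By (15), when $z_t\in I_0$ we have $y_t=0$ exactly when $y=\gamma_0(z)$. This proves (21) for $j=1$.

Assume (21) for some $j<i$. By (18), its left side has a uniformly bounded second derivative in $\xi$. The first derivatives therefore converge as well:
$$\frac{v_j(z,y+\xi/d)}{\delta d^j}\to-\tfrac12\,\mathbf 1\{y=\gamma_{j-1}(z)\}\,\partial_\xi W_j(z,\xi).$$
The last term of $\varphi_{j+1}$ is $O(\delta)=o(\delta d^j)$. By (18), the coefficient of $v_j$ in $\varphi_{j+1}$ tends uniformly to $2(\kappa^{(j)}-\kappa^{(j+1)})$. So the integrand for $w_{j+1}/(\delta d^j)$ tends to
$$-(\kappa^{(j)}-\kappa^{(j+1)})(z_t,y_t)\;\mathbf 1\{y_t=\gamma_{j-1}(z_t)\}\;(\partial_\xi W_j)(z_t,e^{-\alpha_jt}\xi).$$
Only times with $z_t\in T_i$ contribute. At those times $y_t$ is given by (15), and $\beta=0$ exactly when $y=\gamma_j(z)$. Now (16) gives (21) for $j+1$.

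**Step 6 (Nonvanishing).** Let $q\ge0$ with $q+j-1$ even. We claim that $\partial_\xi^qW_j(z,0)$ has a constant strict sign for $z\in T_i$ to the right of $I_{j-1}$.

For $j=1$, this holds because $\psi^{(q)}(0)\ne0$ for even $q$ and $a_1$ has a strict sign on $I_0$. For the induction step, (20) gives
$$\partial_\xi^qW_{j+1}(z,0)=-\int_0^\infty(a_{j+1}\mathbf 1_{I_j})(z_t)\,e^{-q\alpha_jt}\,\partial_\xi^{q+1}W_j(z_t,0)\,dt.$$
Since $I_j$ lies to the right of $I_{j-1}$, the integrand has a constant strict sign while $z_t\in I_j$. This proves the claim.

Take $z\in T_i$ to the right of $T_i'$, so that $\gamma_{i-1}(z)=0$. Choosing $q\ge1$ with $q+i-1$ even shows that $W_i(z,\cdot)$ is not constant. Pick $\xi_1,\xi_2$ at which its values differ. By (21),
$$|w_i(z,\xi_1/d)-w_i(z,\xi_2/d)|\ge c'\delta d^{i-1}$$
eventually, for some $c'>0$. Hence $\mathcal E_V^{(i)}\ge\frac12c'\delta d^{i-1}$. The mean value theorem gives $\mathcal E_\kappa^{(i)}\ge c'\delta d^i/(2|\xi_1-\xi_2|)$. This is the contradiction required in Step 4. ∎

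## Appendix C. Proof of Theorem 3

Note that $M^{-1/2}\asymp d^{-s-(n-1)/2}$ and $\varepsilon_M\asymp d^{i-s}$. Also $d<N$ for large $M$.

**Step 1 (Model error).** With $F_l=f+gu_l$, we have
$$\Pi Y_l-F_l=\big[\Pi(F_l-J_dF_l+b_l)+J_dF_l-F_l\big]+\sigma\Pi\xi_l.$$
Accordingly, write
$$(f_h-f,\ g_h-g)=\mathfrak b+\zeta-(\zeta_f(0),0),$$
where $\mathfrak b$ is deterministic and $\zeta=(\zeta_f,\zeta_g)$ is given by $\zeta_f=\sigma\Pi\xi_0$ and $\zeta_ge_l=\sigma\Pi(\xi_l-\xi_0)$. Section 3.2 and (7) give
$$\|\mathfrak b\|_k\le Cd^{k-s}\log^nM\qquad(k\le s). \tag{22}$$

In the orthonormal Chebyshev basis, the coefficients of the $\sigma\Pi\xi_l$ are independent $N(0,\sigma^2/M)$ variables. The basis is uniformly bounded, so each entry of $\zeta(x)$ has standard deviation at most $Cd^{n/2}M^{-1/2}\le Cd^{1/2-s}$. Take a union bound over $\mathcal G$, apply (7) and Bernstein's inequality, and absorb the logarithms in a factor $d^{1/6}$. With probability at least $1-1/(2M)$,
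$$\|\zeta\|_k+\|p_h-p\|_k\le Cd^{k-s+2/3}\qquad(k\le s). \tag{23}$$
Since $s\ge i+2$, Theorem 1 applies on this event with $r=i+1$.

**Step 2 (Reduction to a linear term).** Let $w=V_h^{(1)}-V^{(1)}$, and drop the superscript $(1)$. There is a compact $K\subset\mathcal A^{(1)}$ with
$$\mathcal E_\kappa^{(i)}\le C\big(\|p_h-p\|_{i-1}+\|w\|_{i,K}\big). \tag{24}$$
For $i=1$ this follows from (2). For $i\ge2$, first apply the claim of Appendix A, for $i-1$ steps, to $(f,g,\kappa^{(1)})$ and $(f_h,g_h,\kappa_h^{(1)})$, and then use (2). The first term in (24) is $O(d^{i-s})$ by (23).

Subtracting the GHJB equations gives
$$w=\mathcal I_F\big(DV(F_h-F)\big)+\mathcal I_F\big(Dw\,(F_h-F)\big).$$
By (5), Leibniz's rule, and (8) for one step on $K'$, the second term has $C^i(K)$ norm at most
$$C\sum_{k=0}^i\|p_h-p\|_{k+1}\|p_h-p\|_{i-k}\le Cd^{\,i-2s+7/3}\le Cd^{i-s},$$
because $s\ge3$.

For a pair $P=(P_f,P_g)$, put $\ell[P]=\mathcal I_F\big(DV(P_f+P_g\kappa^{(0)})\big)$. Since $DV(0)=0$ and $V\in C^{i+2}$, (5) gives
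$$\|\ell[P]\|_{k,K_1}\le C\|P\|_k\qquad(0\le k\le i+1) \tag{25}$$
on a compact neighborhood $K_1$ of $K$. By (22) and (23), the contributions of $\mathfrak b$ and of the constant $\zeta_f(0)$ to $\|w\|_{i,K}$ are $O(d^{i-s}\log^nM)$. The derivatives of $\ell[\zeta]$ of order below $i$ are $O(d^{i-s})$. It remains to bound $D^i\ell[\zeta]$ on $K$.

**Step 3 (Averaging along orbits).** For $x\in K$, let $\mu_x$ be the image of the measure $|S^t(x)|\,dt$ under $t\mapsto S^t(x)$. Its total mass is bounded. Differentiate $\ell[P]$ under the integral, and use (4) and $|DV|\le C|x|$. This gives
$$|D^i\ell[P](x)|\le C\|P\|_{i-1}+C\int|D^iP|\,d\mu_x. \tag{26}$$

We show that a ball of radius $\rho$ has $\mu_x$-mass at most $C\rho$. Let $U=\mathcal I_F(|\cdot|^2)$. On a compact neighborhood of $K'$, (4) gives $U\le C|x|^2$ and $|DU|\le C|x|$. Also $U\ge c|x|^2$ there, because $|F|\le C|x|$ implies $|S^t(x)|\ge e^{-Ct}|x|$. Thus $\sqrt U$ is Lipschitz on $K'$, and along nonzero orbits
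$$\frac{d}{dt}\sqrt{U(S^tx)}=-\frac{|S^tx|^2}{2\sqrt{U(S^tx)}}\le-c\,|S^tx|.$$
Integrating between any two visits to the ball proves the mass bound.

Now let $P$ have entries in $\mathcal P_d$, and substitute $x_l=\cos\theta_l$. This is a diffeomorphism over a neighborhood of $\overline{\mathcal D}$, and it turns $P$ into a trigonometric polynomial of degree at most $d$ in each variable. Such a polynomial is reproduced by convolution with $\sum_{\nu\in\mathbb Z^n}\phi(\nu/d)e^{\mathrm i\nu\cdot\theta}$, where $\phi\in C_c^\infty$ equals $1$ on $[-1,1]^n$.

By Poisson summation, the $k$-th derivatives of this kernel are bounded by $Cd^{n+k}(1+d|\theta|)^{-n-2}$, with distances taken on the torus. The Cauchy–Schwarz inequality gives
$$|D^kP(x)|^2\le Cd^{2k+n}\int(1+d|\theta-\theta'|)^{-n-2}\,|P(\cos\theta')|^2\,d\theta'.$$
In particular, $\|P\|_{i-1}\le Cd^{i-1+n/2}\|P\|_*$. By the mass bound and a dyadic decomposition, the $\mu_x$-integral of the weight is at most $C/d$ for every $\theta'$. Therefore
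$$\int|D^iP|^2\,d\mu_x\le Cd^{2i+n-1}\|P\|_*^2.$$
Together with (26), this gives $|D^i\ell[P](x)|\le Cd^{i+(n-1)/2}\|P\|_*$.

Each entry of $D^i\ell[\zeta](x)$ is thus a centered Gaussian variable with standard deviation at most
$$Cd^{i+(n-1)/2}M^{-1/2}\le Cd^{i-s}.$$
With probability at least $1-1/(2M)$, all these entries are bounded by $Cd^{i-s}\sqrt{\log M}$ on a $d^{-2}$-net of $K$ with $O(d^{2n})$ points. By (23) and (25), passing from the net to $K$ adds at most $Cd^{-2}\|\zeta\|_{i+1}\le Cd^{i-s}$. With (24), this proves (a).

**Step 4 (Lower bound).** We use the two-point method (Tsybakov, 2009, Chapter 2). Take an odd $d\asymp M^{1/(2s+n-1)}$ and $\delta=c'd^{-s}$. For small $c'$, both $p^\circ$ and its perturbation from Theorem 2 belong to $\mathcal C_s$. By (10), their $i$-th policies differ by at least $c\,d^{i-s}$ in the uniform norm on $\Omega$.

The two data vectors are Gaussian with covariance $\sigma^2I$. The squared distance between their means is at most
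$$C\big(M\delta^2\|E_d\|_*^2+1\big)\le C\big(Md^{-2s-n+1}+1\big)\le C.$$
Their total variation distance is therefore at most $1-2c''$ for some $c''>0$. Under one of the two triples, any estimator errs by at least half the distance between the policies with probability at least $c''$. This proves (b). ∎
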